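# How Multilateral Must Negotiation Be? Necessary Deals in Random Assignment Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who negotiate over indivisible resources may need a deal involving all of them in order to reach a socially optimal allocation. This is known for three classes of deals, each time by means of specially constructed utility functions. We ask how many agents a deal must involve when utilities are random. We consider $n$ agents, each needing one of $n$ resources, with independent and identically distributed values, and we require convergence to an exact optimum from every initial allocation. The three classes turn out to be far apart. For equitable deals and egalitarian social welfare the answer is $\Theta(\log n/\log\log n)$. For cooperatively rational deals and Pareto optimality it is $\Theta(n)$. Both results hold with high probability for every continuous distribution of values. For rational deals with side payments and utilitarian social welfare, we show for Gumbel (logit) values that the answer is of order $\sqrt n$ in probability.

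## 1. Introduction

A society of agents can allocate resources without an auctioneer, by letting groups of agents agree on deals until none is left that they find acceptable. Building on work of Sandholm (1998), Endriss, Maudet, Sadri and Toni (2006) proved that three acceptability criteria always lead to an optimal outcome. Individually rational deals with side payments maximise utilitarian social welfare. Cooperatively rational deals reach a Pareto optimum. Equitable deals maximise egalitarian social welfare.

Each of these results comes with a *necessity theorem*: any deal that cannot be split into independent parts is indispensable for some choice of utility functions and initial allocation. The three necessity theorems share essentially one construction and give the same verdict, namely that a protocol must allow deals involving the whole society.

In this paper we ask what remains of that verdict when the utility functions are drawn at random, while the initial allocation and the order of the deals stay arbitrary. We take the simplest setting in which the question arises, where each of $n$ agents needs one of $n$ resources. In the worst case, all three criteria require deals with $n$ agents even here. With random values, the numbers of agents required are as follows.

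| Deals | Objective | Agents per deal | Distribution of values |
|---|---|---|---|
| equitable | egalitarian welfare | $\Theta(\log n/\log\log n)$ | any continuous |
| individually rational | utilitarian welfare | $\Theta(\sqrt n)$ | Gumbel |
| cooperatively rational | Pareto optimality | $\Theta(n)$ | any continuous |

The first and last rows hold with probability tending to 1. In the middle row, the ratio to $\sqrt n$ is bounded away from zero and infinity in probability. Our main result is the upper bound in that row. For large $n$, with probability above 99%, *every one* of the $n!-1$ suboptimal assignments can be improved by a group of at most $2\sqrt n$ agents.

Earlier work has obtained small deals by restricting the preference domain, for instance to modular utilities (Chevaleyre, Endriss, & Maudet, 2010) or to single-peaked preferences (Damamme, Beynier, Chevaleyre, & Maudet, 2015; Beynier, Maudet, Rey, & Shams, 2021). Work on the random assignment problem has studied the optimum and the solutions close to it in value (Aldous, 2001; Aldous & Percus, 2003). In particular, Houdayer and Martin (1998) observed numerically that the cheapest modifications of a random optimal matching have size of order $\sqrt n$, which anticipates the scale of our lower bound. Such observations do not exclude local optima elsewhere, and we know of no earlier determination of the deal size at which all local optima disappear.

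Several of our tools are borrowed. Conditioning on an optimal basis of a random linear program goes back at least to Dyer, Frieze and McDiarmid (1986), and Mordant (2026) uses dual potentials and a shortest-path tree as coordinates for the optimal random assignment. We use coordinates of this kind for *suboptimal* assignments, with the maximum cycle mean (Karp, 1978) as a further coordinate. We also use depth-first search in the manner of Krivelevich and Sudakov (2013). Our egalitarian upper bound adapts Motwani's (1994) expansion argument for short augmenting paths.

Section 2 sets up the framework. Sections 3 and 4 treat rational negotiation with and without side payments, and Section 5 treats egalitarian societies. Section 6 concludes.

## 2. Preliminaries

### 2.1 Deals and Rationality Criteria

An *allocation* $A$ partitions the resources amongst the agents, and $u_i(A)$ is the utility of agent $i$ for its bundle. A *deal* is a pair $(A,A')$ of distinct allocations. It *involves* the agents whose bundles change. Utilitarian social welfare is $\sum_i u_i(A)$ and egalitarian social welfare is $\min_i u_i(A)$.

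**Definition 1 (Rationality criteria).** A deal is

- *individually rational* iff it strictly increases utilitarian social welfare;
- *cooperatively rational* iff no agent loses utility and some agent gains;
- *equitable* iff it strictly increases the lowest utility amongst the agents involved.

The first condition is equivalent to the existence of side payments that leave every participant strictly better off (Endriss et al., 2006, Lemma 1). Under each criterion, every sequence of deals is finite. If no deal remains, then the allocation has maximal utilitarian social welfare, is Pareto optimal, or has maximal egalitarian social welfare, respectively (ibid., Theorems 1, 4 and 7). Once a criterion is fixed, we call its deals *admissible* and these allocations *optimal*.

**Definition 2 (Required deal size).** For given utility functions and a given criterion, the required deal size is the least $k\ge2$ such that, from every initial allocation, every maximal sequence of admissible deals involving at most $k$ agents each ends in an optimal allocation. We write $K_u$, $K_p$ and $K_e$ for this number under the three criteria, in the order of Definition 1.

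### 2.2 Assignment Scenarios

Agents and resources are both numbered $1,\dots,n$, with $n\ge3$.

**Definition 3 (Assignment scenarios).** Given a real matrix $(U_{ir})$ and a number $M>2n\max|U_{ir}|$, let $u_i(R)=\max_{r\in R}U_{ir}$ for $R\neq\emptyset$, and let $u_i(\emptyset)=-M$. The scenario is *random* iff the $U_{ir}$ are independent and have a common continuous distribution. It is a *logit scenario* iff that distribution is the Gumbel distribution $F(z)=\exp(-e^{-z})$.

These utility functions are monotonic. Adding $M$ to all of them makes them non-negative and affects none of the criteria. Gumbel values are the standard random utility model of discrete choice (McFadden, 1974).

An *assignment* gives one resource to each agent. A *cycle* is a deal between assignments in which distinct agents $i_1,\dots,i_\ell$, with $\ell\ge2$, each take the resource of the next one, cyclically. An assignment is *$k$-stable* iff it admits no admissible cycle with at most $k$ agents.

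**Lemma 1 (Reduction to cycles).** *Under each criterion, no admissible deal leads from an assignment to a non-assignment. For $k\ge2$, the required deal size is at most $k$ iff every $k$-stable assignment is optimal.*

*Proof.* In a non-assignment some agent has utility $-M$, which gives the first claim by the choice of $M$. Some other agent then holds at least two resources. It can pass one of them to the empty-handed agent at no loss, and this deal is admissible under all three criteria. So negotiation can only end in an assignment.

A deal between assignments splits into disjoint cycles. If the deal is admissible, then so is one of these cycles. For the two rational criteria, take a cycle that increases the sum of utilities. For equitable deals, take the cycle of a poorest participant. Hence the allocations in which negotiation ends are exactly the $k$-stable assignments. □

For example, let $U_{ii}=1$ and $U_{i,i+1}=2$, with indices modulo $n$, and let all other values be $-n$. From the identity assignment, the only admissible deal under any criterion is a cycle of all agents. So $K_u=K_p=K_e=n$ in the worst case.

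In random scenarios we ignore ties, which have probability zero. An event holds *with high probability* (w.h.p.) iff its probability tends to 1 as $n\to\infty$.

## 3. Negotiation with Side Payments

In this section, deals are individually rational and scenarios are logit scenarios. By symmetry, we may study the identity assignment and multiply probabilities by $n!$.

We regard cycles as directed cycles on the agents. The arc $i\to j$, for $i\ne j$, means that $i$ takes resource $j$, and its *gain* is $U_{ij}-U_{ii}$. We write $g(C)$ for the total gain of a cycle $C$, so $C$ is admissible iff $g(C)>0$.

### 3.1 Coordinates for an Assignment

Let $\mathcal F_\ell$, for $2\le\ell\le n$, be the set of maps $f:\{1,\dots,n\}\to\{1,\dots,n\}$ whose arcs $i\to f(i)$ contain exactly one directed cycle, that cycle having length $\ell$. Such maps have no fixed points. For a vector $w$, put $w(C)=\sum_{i\in C}w_i$. Our first lemma is a standard form of duality.

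**Lemma 2 (Potentials).** *Let $w\in\mathbb R^n$ and $\lambda\in\mathbb R$. Suppose that $g(C')\le\lambda w(C')$ for all cycles $C'$, with equality for a cycle $C$. Then there are $a,b\in\mathbb R^n$ and a map $f\in\mathcal F_{|C|}$ with cycle $C$ such that*
$$U_{ii}=a_i+b_i-\lambda w_i,\qquad U_{if(i)}=a_i+b_{f(i)},\qquad U_{ij}\le a_i+b_j\quad(i\ne j).$$

*Proof.* Give the arc $i\to j$ the weight $c_{ij}=U_{ij}-U_{ii}-\lambda w_i$. No cycle has positive weight. Fix an agent on $C$, and let $\pi_i$ be the largest weight of a path from $i$ to that agent. Then $c_{ij}+\pi_j\le\pi_i$ for all arcs. Call an arc *tight* if equality holds.

All arcs of $C$ are tight, because their weights sum to zero. Every agent has a tight path to $C$. Let $f$ follow $C$ on $C$, and elsewhere let it follow a tight path to $C$ with the fewest arcs. Finally, put $b_j=-\pi_j$ and $a_i=U_{ii}+\lambda w_i-b_i$. □

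The next lemma is where we use the Gumbel distribution. Let $S$ be the simplex of positive vectors $y\in\mathbb R^n$ with sum 1, with the measure $dy=dy_1\cdots dy_{n-1}$, and define
$$Z_f=\int_S\prod_i y_{f(i)}\,dy .$$

**Lemma 3 (Probability of a system of potentials).** *Let $f\in\mathcal F_\ell$ have cycle $C$, and let $J$ be an interval. Let $(t_{ij})$ be a real matrix with $t_{if(i)}=0$ for all $i$ and with $\tau=\sum_{i\in C}t_{ii}>0$. Let $E(f,t,J)$ be the event that there are $a,b\in\mathbb R^n$ and $\lambda\in J$ with*
$$U_{ij}\le a_i+b_j-\lambda t_{ij}\quad\text{for all }i,j,\quad\text{with equality for }j\in\{i,f(i)\}.$$
*Then*
$$\Pr[E(f,t,J)]\le \tau Z_f\int_J\exp\Big(\lambda\sum_i t_{ii}-2\min_j\sum_i\lambda t_{ij}\Big)\,d\lambda .$$

*Proof.* We may normalise $b_n=0$. The equalities then define a linear map from $(a,b_1,\dots,b_{n-1},\lambda)$ to the $2n$ values $U_{ii}$ and $U_{if(i)}$. We first show that its determinant is $\pm\tau$.

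Subtracting the two equations for agent $i$ eliminates $a_i$ and leaves the expression $b_{f(i)}-b_i+\lambda t_{ii}$. These expressions sum to $\lambda\tau$ over $C$. Replace one of the expressions for $C$ by this sum. The coefficients of $b$ in the other $n-1$ expressions form the incidence matrix of a spanning tree with one column deleted, which has determinant $\pm1$. So the determinant is $\pm\tau$.

We now change variables. The Gumbel density is $e^{-z}F(z)$. Put $z_j=e^{-b_j}$. The density of the two prescribed values in row $i$, times the probability of the other inequalities in that row, is
$$e^{\lambda t_{ii}}\,z_i\,z_{f(i)}\,e^{-2a_i}\exp\Big(-e^{-a_i}\sum_j z_je^{\lambda t_{ij}}\Big).$$
Its integral over $a_i$ equals $e^{\lambda t_{ii}}z_iz_{f(i)}\big(\sum_jz_je^{\lambda t_{ij}}\big)^{-2}$. This is unchanged when $z$ is replaced by $y=z/\sum_jz_j$. Since $db_1\cdots db_{n-1}=dy/\prod_jy_j$, we obtain
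$$\Pr[E(f,t,J)]=\tau\int_J e^{\lambda\sum_it_{ii}}\int_S\prod_i\frac{y_{f(i)}}{\big(\sum_jy_je^{\lambda t_{ij}}\big)^2}\,dy\,d\lambda .$$
By Jensen's inequality,
$$\prod_i\sum_jy_je^{\lambda t_{ij}}\ \ge\ \exp\Big(\sum_jy_j\sum_i\lambda t_{ij}\Big)\ \ge\ \exp\Big(\min_j\sum_i\lambda t_{ij}\Big),$$
and the claim follows. □

It remains to sum over $f$. For $0\le\ell\le n$, define
$$q_\ell=\frac{(n!)^2}{(n-\ell)!\,(n+\ell)!}=\prod_{s=1}^{\ell}\Big(1-\frac{\ell}{n+s}\Big)\le\exp\Big(-\frac{\ell^2}{n+\ell}\Big).$$

**Lemma 4 (Summation).** *For $2\le\ell\le n$ and $0\le k\le n$,*
$$n!\sum_{f\in\mathcal F_\ell}Z_f=2q_\ell\qquad\text{and}\qquad\sum_{\ell>k}2\ell q_\ell=(n-k)q_k .$$

*Proof.* Fix a directed cycle on a set $V$ of $\ell$ agents. The maps with this cycle correspond to the forests with root set $V$. By the weighted Cayley formula, the sum of $\prod_{i\notin V}y_{f(i)}$ over these forests is $\big(\sum_{j\in V}y_j\big)\big(\sum_jy_j\big)^{n-\ell-1}$. On $S$ this equals $\sum_{j\in V}y_j$. Dirichlet's integral gives
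$$\int_S\Big(\prod_{j\in V}y_j\Big)\Big(\sum_{j\in V}y_j\Big)dy=\frac{2\ell}{(n+\ell)!}.$$
There are $n!/(\ell\,(n-\ell)!)$ cycles of length $\ell$, which proves the first identity. The second telescopes, because $2\ell q_\ell=(n-\ell+1)q_{\ell-1}-(n-\ell)q_\ell$. □

### 3.2 Sufficient Deals

Suppose that an assignment can be improved, but only along long cycles. Lemma 2 then supplies a long path out of every agent, and none of these paths may be closed into a short profitable cycle. The next proof shows that this is very unlikely.

**Theorem 1 (Sufficient deals with side payments).** *In a logit scenario, let $k\le n$ satisfy $k(k+1)>n$. Then the expected number of $k$-stable assignments without maximal utilitarian social welfare is at most*
$$\frac{(n-k)\,q_k}{k(k+1)-n}.$$
*Consequently, for every constant $c>1$,*
$$\limsup_{n\to\infty}\Pr[K_u>c\sqrt n]\le\frac{e^{-c^2}}{c^2-1}.$$

*Proof.* Suppose that the identity assignment is $k$-stable but not optimal. Let $\lambda=\max_Cg(C)/|C|$, and let $C$ attain this maximum. Then $\lambda>0$, so stability forces $\ell=|C|>k$. Apply Lemma 2 with $w=(1,\dots,1)$ to obtain $a$, $b$ and $f\in\mathcal F_\ell$.

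Because $\ell>k$, the agents $j,f(j),\dots,f^{k-1}(j)$ are distinct for every $j$. Define
$$t_{ij}=\begin{cases}d+1&\text{if }i=f^d(j)\text{ with }0\le d<k,\\0&\text{otherwise.}\end{cases}$$
Then $t_{ii}=1$, and every column of $t$ sums to $k(k+1)/2$. Also $t_{if(i)}=0$, since otherwise $f$ would have a cycle of length at most $k$.

Let $i=f^d(j)$ with $1\le d<k$. The cycle $j\to f(j)\to\dots\to i\to j$ involves $d+1\le k$ agents. By the equalities in Lemma 2, its gain is
$$U_{ij}-a_i-b_j+(d+1)\lambda .$$
By stability, this gain is not positive. Together with Lemma 2, this shows that the event $E(f,t,(0,\infty))$ occurs.

The matrix $t$ depends only on $f$ and $k$. So Lemma 3 applies, with $\tau=\ell$, and bounds the probability of this event by
$$\ell Z_f\int_0^\infty e^{\lambda(n-k(k+1))}\,d\lambda=\frac{\ell Z_f}{k(k+1)-n}.$$
Sum over $\ell>k$ and $f\in\mathcal F_\ell$, multiply by $n!$, and apply Lemma 4. This proves the first claim. The second follows from Lemma 1 and Markov's inequality, with $k=\lfloor c\sqrt n\rfloor$. □

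The last integral explains the square root. Assignments that can be improved by $\lambda$ per participant become more numerous at the rate $e^{n\lambda}$. Forbidding short improvements costs a factor $e^{-k(k+1)\lambda}$. Once $k(k+1)$ exceeds $n$, the second effect wins for all $\lambda$ simultaneously. For $c=2$, the limiting bound is below $0.007$.

### 3.3 Necessary Deals

The same three lemmas show that the order $\sqrt n$ cannot be reduced. As in the worst-case necessity theorem of Endriss et al., we start negotiation from the second best assignment.

**Theorem 2 (Necessary deals with side payments).** *Fix $0<\epsilon<1$. In a logit scenario, with probability at least*
$$1-2\epsilon\big(1+\ln^{3/2}(1/\epsilon)\big)-o(1),$$
*there is an assignment from which exactly one deal is individually rational, and this deal involves more than $\epsilon\sqrt n$ agents. In that case $K_u>\epsilon\sqrt n$.*

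*Proof.* From the second best assignment, the only individually rational deal leads to the best one. Let this deal involve $L$ agents and increase social welfare by $\Gamma$. It is a single cycle, for otherwise one of its cycles would lead to an assignment of intermediate welfare. Fix $h>0$ and integers $k,m\le n$.

We first bound $\Pr[\Gamma>h]$. Suppose that the identity assignment is optimal. Let $\lambda=\max_Cg(C)/|C|<0$ be attained by a cycle of length $\ell$. Then $\Gamma\le\ell|\lambda|$. So if $\Gamma>h$, Lemma 2 shows that $E(f,t,(-\infty,-h/\ell))$ occurs for some $f\in\mathcal F_\ell$, where $t$ is the identity matrix. The integrand in Lemma 3 is $e^{(n-2)\lambda}$. Using Lemma 4 and splitting the sum at $\ell=m$, we get
$$\Pr[\Gamma>h]\le\sum_{\ell\ge2}\frac{2\ell q_\ell}{n-2}\,e^{-(n-2)h/\ell}\le\frac n{n-2}\Big(e^{-(n-2)h/m}+q_m\Big).$$

Next we bound $\Pr[L\le k,\ \Gamma\le h]$. Suppose again that the identity assignment is optimal, and let $C$ be the cycle leading to the second best. Let $r$ be the agent on $C$ with the smallest number. Lemma 2 applies with $\lambda=-\Gamma$ and with $w$ the $r$th unit vector. So $E(f,t,[-h,0))$ occurs for some $f\in\mathcal F_L$, where $t_{rr}=1$ and all other entries of $t$ vanish. Note that $f$ determines $r$. Now $\tau=1$ and the integrand in Lemma 3 is $e^{-\lambda}$. Hence
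$$\Pr[L\le k,\ \Gamma\le h]\le(e^h-1)\sum_{\ell=2}^k2q_\ell\le2k(e^h-1).$$

Put $s=\ln(1/\epsilon)$, and choose $h=s^{3/2}/\sqrt n$, $m=\lceil\sqrt{sn}\,\rceil$ and $k=\lfloor\epsilon\sqrt n\rfloor$. The two bounds are then at most $2\epsilon+o(1)$ and $2\epsilon s^{3/2}+o(1)$, respectively. □

Theorems 1 and 2 also hold for values of the form $\alpha_i+\beta_r+\sigma U_{ir}$, with arbitrary $\alpha_i$ and $\beta_r$ and with $\sigma>0$. This change only multiplies the gain of every cycle by $\sigma$. So resources may differ in a quality on which all agents agree.

## 4. Negotiation without Side Payments

Pareto optimality is a weaker goal than maximal utilitarian social welfare, so one might expect smaller deals to suffice for it. We show that, without money, much larger ones are needed. Only the agents' rankings of the resources matter here. In any random scenario these rankings are independent and uniformly distributed.

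### 4.1 Long Cycles

**Lemma 5 (Long cycles).** *For every positive integer $\Delta$ there is a $c>0$ with the following property. Consider a directed multigraph on $N$ vertices with prescribed out-degrees, each at most $\Delta$, whose sum is at least $1.1N$. Let the heads of the arcs be independent, each uniformly distributed over the vertices other than the tail. Then, with probability tending to 1 as $N\to\infty$, there is a directed cycle of length at least $cN$.*

*Proof.* We run a depth-first search, whose stack is always a directed path. In each step, first pop vertices until the top one has an unrevealed arc. If the stack is empty, push an unvisited vertex of positive out-degree. Then reveal the head of one arc of the top vertex, and push this head if it is unvisited.

Let $\epsilon=1/(40\Delta)$. During the first $\epsilon N$ steps at most $2\epsilon N$ vertices are visited, so the unvisited vertices have total out-degree at least $1.05N$. Each step therefore uses one arc and, conditionally on the past, discovers at least $1.05$ new arcs in expectation.

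By Azuma's inequality, w.h.p. the following holds for all $s$ between $\epsilon N/2$ and $\epsilon N$: after step $s$, at least $s/40$ arcs out of visited vertices are unrevealed. Their tails are all on the stack. So in each of the following steps the stack holds at least $3cN$ vertices, where $c=\epsilon/(240\Delta)$.

Whenever the stack is this large, the revealed head is amongst its lowest $\lceil cN\rceil$ vertices with probability at least $c$. This closes a cycle of length at least $cN$. There are linearly many such steps, so w.h.p. one of them succeeds. □

### 4.2 Necessary Deals

We want many agents to hold their second choice and to envy only the holder of their first choice. The graph linking first choices to second choices has one arc per vertex, which is just too few for Lemma 5. We make it denser by first giving some resources to agents who will never part with them.

**Theorem 3 (Necessary deals without side payments).** *There is an absolute constant $c>0$ such that w.h.p. a random assignment scenario has an assignment from which exactly one deal is cooperatively rational, and this deal involves at least $cn$ agents. Hence $cn\le K_p\le n$ w.h.p.*

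*Proof.* We reveal the rankings in stages.

First reveal all first choices. Let $T$ be the set of resources that are nobody's first choice. Then reveal, for every agent, whether its second choice lies in $T$, and call the agent *marked* if it does. Given the first choices, agents are marked independently with probability $|T|/(n-1)$. Let $D$ be the set of first choices of marked agents, and let $V$ be the set of resources outside $T\cup D$.

Put $\tau=1/e$, $\kappa=1-e^{-\tau}$ and $\gamma=e^{-\tau}-\tau$. The numbers of marked and unmarked agents with a given first choice are asymptotically independent Poisson variables, with means $\tau$ and $1-\tau$. By the law of large numbers for such occupancy counts, the following hold w.h.p., up to errors $o(n)$:

- $|T|=\tau n$, $|D|=\kappa n$ and $|V|=\gamma n$;
- $(1-\tau)e^{-\tau}n$ unmarked agents have their first choice in $V$;
- $(1-\tau)\kappa n$ unmarked agents have their first choice in $D$.

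Call an unmarked agent *usable* if its two best resources outside $D$ both lie in $V$. Represent it by an arc from the better of these two resources to the other. Reveal which agents are usable, together with the tails of their arcs. What has been revealed about a usable agent is invariant under the permutations of $V$ that fix its tail. So the heads are independent, and each is uniform on $V$ minus its tail.

We now count the arcs. Put $\beta=\gamma/(\gamma+\tau)=\gamma e^{\tau}$. The second choice of an unmarked agent is uniform over the resources outside $T$ other than its first choice. So the next resource outside $D$ after its first choice lies in $V$ with probability
$$\frac{\gamma+\kappa\beta}{1-\tau}+o(1)=\frac{\beta}{1-\tau}+o(1).$$
If the first choice is in $V$, this is the probability of being usable. If the first choice is in $D$, a further factor $\beta+o(1)$ is needed. Given the first two stages, these events are independent across agents. Thus w.h.p. the number of arcs is
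$$\big(e^{-\tau}\beta+\kappa\beta^2+o(1)\big)n=\big(\gamma+\kappa\beta^2+o(1)\big)n>1.2\,|V|,$$
since $\kappa\beta^2/\gamma=0.208\ldots$

Each tail is either the agent's first choice or, if that choice is in $D$, an independent uniform element of $V$. In both cases, at most $n$ balls are thrown uniformly into linearly many bins. By the same occupancy estimates, there is a constant $\Delta$ such that w.h.p. discarding at most $0.1|V|$ arcs leaves all out-degrees at most $\Delta$. We discard them without looking at their heads. Lemma 5 now yields, w.h.p., a directed cycle $C$ of linear length.

We build the assignment in three steps.

1. Give each resource in $D$ to a marked agent whose first choice it is.
2. Give each agent on $C$ the head of its arc. These agents are unmarked, so they were not served in step 1.
3. Let the other agents, one after another, pick their best remaining resource.

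In a cooperatively rational cycle, every participant strictly gains. Agents served in step 1 cannot gain, so the resources in $D$ do not move. An agent on $C$ can therefore gain only by taking the tail of its arc, which is held by its neighbour on $C$. So any cooperatively rational cycle containing an agent on $C$ is the rotation of all of $C$, and this rotation is indeed cooperatively rational.

There is no cooperatively rational cycle amongst the agents of step 3, since the earliest chooser in it could not gain. Hence the rotation of $C$ is the only cooperatively rational deal. □

## 5. Egalitarian Societies

For equitable deals, only the order of the values matters. We may therefore assume that they are uniform on $[0,1]$. Let $G^-$ and $G^+$ be the bipartite graphs of the agent–resource pairs with value at least $1-0.9\ln n/n$ and at least $1-2\ln n/n$, respectively. Throughout this section, $\omega=\ln\ln n$ and $x=\ln n/\omega^2$.

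We use a classical result of Erdős and Rényi (1964). For constant $c$, a random bipartite graph with $n$ vertices on each side and edge probability $c\ln n/n$ w.h.p. has an isolated vertex if $c<1$, and a perfect matching if $c>1$.

### 5.1 Sufficient Deals

Call a vertex *weak* if its degree in $G^-$ is below $\ln n/100$.

**Lemma 6 (Expansion).** *The following hold w.h.p.*

1. *All degrees in $G^+$ are at least $\ln n/100$, and no two weak vertices are within distance 4 in $G^+$.*
2. *If $P\ne\emptyset$ and $Q$ lie on opposite sides and $|Q|\le x|P|\le n/\omega$, then $G^+$ has fewer than $|P|\ln n/100$ edges between $P$ and $Q$.*
3. *Any two sets on opposite sides, each of size at least $n/(2\omega)$, are joined by an edge of $G^-$.*

*Proof.* (1) By Chernoff's bound, a given vertex has degree below $\ln n/100$ with probability at most $n^{-1.9}$ in $G^+$ and at most $n^{-0.8}$ in $G^-$. This remains true if a bounded number of its possible edges are ignored. So the expected number of paths of length at most 4 in $G^+$ with two weak endpoints is $O(n\ln^4n\cdot n^{-1.6})=o(1)$.

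(2) Let $s=|P|$. We may assume that $|Q|=t=\lfloor xs\rfloor$. Put $m=s\ln n/100$, so that $m\ge t\omega^2/100$. For large $n$, the probability of a violation with these sizes is at most
$$2\,(en/t)^{2t}\,(200e\,t/n)^m\le(t/n)^t\le\omega^{-t}.$$
The sum of these bounds over $s$ tends to zero.

(3) The probability of a violation is at most $4^n\exp(-0.9\,n\ln n/(4\omega^2))=o(1)$. □

**Theorem 4 (Sufficient equitable deals).** *In a random assignment scenario, w.h.p.*
$$K_e\le(2+o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof.* Assume that Lemma 6 holds and that $G^-$ has an isolated vertex. Take any assignment that is not optimal, and relabel the resources so that it is the identity. Let $i$ be its poorest agent, and let $H$ be the graph of the pairs with value above $U_{ii}$.

The graph $H$ contains an optimal assignment. That assignment uses a pair outside $G^-$, so $H\supseteq G^-$. Draw an arc $j\to l$ whenever $j\ne l$ and $(j,l)\in H$. Any directed cycle through $i$ is an equitable deal, so it suffices to find a short one.

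Let $P_d$ be the set of agents reachable from $i$ along at most $d$ arcs. Since $H$ has a perfect matching and $(i,i)\notin H$, we have $|P_1|\ge2$. Call an agent *deficient* if it has fewer than $\ln n/100$ edges in $H\cap G^+$. We claim that, for $d\ge1$, at most half of the agents in $P_d$ are deficient.

If $H\supseteq G^+$, no agent is deficient. Otherwise, both $H$ and the current assignment lie in $G^+$. Then deficient agents are weak, and agents joined by an arc are within distance 2 in $G^+$. Map each deficient agent in $P_d$ to a neighbour in a breadth-first search tree of $P_d$. By Lemma 6(1), this map is injective and its images are not deficient. This proves the claim.

Now apply Lemma 6(2) to the non-deficient agents of $P_d$, or to $\lfloor n/(\omega x)\rfloor$ of them if there are more. The holders of all their neighbours in $H$ lie in $P_{d+1}$, so
$$|P_{d+1}|\ge\min\{x|P_d|/2,\ n/(2\omega)\}.$$
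Hence $|P_d|\ge n/(2\omega)$ for some $d=(1+o(1))\ln n/\omega$. Exchanging the roles of agents and resources gives the same bound for the set $Q_d$ of agents from which $i$ is reachable along at most $d$ arcs.

By Lemma 6(3), $H$ contains a pair $(j,l)$ with $j\in P_d$ and $l\in Q_d$. Either $j\to l$ is an arc, or $j=l\ne i$. In both cases there is a non-empty closed walk through $i$ with at most $2d+1$ arcs. A shortest such walk is a cycle, and Lemma 1 completes the proof. □

### 5.2 Necessary Deals

**Theorem 5 (Necessary equitable deals).** *In a random assignment scenario, w.h.p.*
$$K_e\ge\Big(\frac12-o(1)\Big)\frac{\ln n}{\ln\ln n}.$$

*Proof.* Fix $0<\epsilon<1$. Let $(i,r)$ be the pair of highest value outside $G^+$. Given $G^+$, this pair is uniform over the non-edges, which w.h.p. make up a fraction $1-o(1)$ of all pairs. So any statement about $G^+$ that holds w.h.p. for a fixed pair also holds w.h.p. for $(i,r)$.

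In particular, w.h.p. both $G^+$ and $G^+-\{i,r\}$ have perfect matchings. Also, w.h.p. the distance from $i$ to $r$ in $G^+$ exceeds $h=(1-\epsilon)\ln n/\omega$. Indeed, the expected number of paths of length at most $h$ between a fixed pair is at most $\sum_{j\le h}(2\ln n)^j/n=o(1)$.

Start from an assignment that gives $r$ to $i$ and matches the other agents within $G^+$. As long as $i$ holds $r$, the assignment is not optimal and $i$ is the poorest agent. Equitable deals that do not involve $i$ keep the other agents matched within $G^+$.

Consider the first equitable deal that does involve $i$. All pairs that it creates lie in $G^+$. If its cycle through $i$ has $\ell$ agents, then the old and new pairs on this cycle, other than $(i,r)$, form a path of length $2\ell-1$ from $i$ to $r$ in $G^+$. Hence $\ell>h/2$. So no sequence of equitable deals with at most $h/2$ agents each reaches an optimum. As $\epsilon$ was arbitrary, the theorem follows. □

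## 6. Conclusion

We have determined how many agents a deal must be allowed to involve if negotiation in a random assignment scenario is to reach an exact optimum from every initial allocation:

- With *side payments* and Gumbel values, the number is of order $\sqrt n$ in probability (Theorems 1 and 2).
- *Without side payments*, it is w.h.p. linear in $n$, for every continuous distribution (Theorem 3).
- With *equitable deals*, it is w.h.p. between $\frac12-o(1)$ and $2+o(1)$ times $\ln n/\ln\ln n$, for every continuous distribution (Theorems 4 and 5).

The three necessity theorems of Endriss et al. (2006) thus describe very different situations. In random assignment scenarios, only the one for cooperatively rational deals gives the right order of magnitude. In the logit model, money both secures a better outcome and reduces the size of the groups that have to meet from order $n$ to order $\sqrt n$.

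Several questions remain open. Lemma 3 depends on the Gumbel distribution, and we have not proved Theorem 1 for other distributions, such as the uniform one. We have not determined the constants in Theorems 3–5. Finally, our lower bounds choose the initial allocation after seeing the values. It would be interesting to know whether deals of the same size are needed when the initial allocation and the sequence of deals are random as well.
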